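# Adaptivity via Parallel Processors of Unequal Speeds

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathrm A(x_0,T)$ be an algorithm whose iteration budget $T$ is fixed before it starts. In Fu's parallel framework, $p$ identical processors try growing budgets so that, for every $T$, some run with budget at least $T$ ends before time $\alpha T$. We bound the best factor $\alpha(s)$ for arbitrary speeds $1=s_1\ge\dots\ge s_p>0$. We prove
$$1+\varepsilon\le\alpha(s)\le1+\varepsilon+O(\varepsilon^{5/3}),$$
where $\varepsilon$ is the root of one explicit equation and the implied constant is absolute. The lower bound is exact for equal speeds. We also give an approximation scheme for $\alpha(s)$.

For two processors, we show that an optimal schedule assigns the runs according to a mechanical word. Round robin is optimal exactly when $s_2\ge3/4$. For uncountably many values of $s_2$, no optimal schedule is eventually periodic. If runs may migrate, we determine the optimal factor for every $p$ and $s$: it is the reciprocal of $\max_{0\le z\le1}(1-z)\sum_js_jz^j$.

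## 1. Introduction

Convergence guarantees for stochastic gradient descent often use a step size that depends on the number $T$ of iterations [9]. How large $T$ must be depends on smoothness and noise parameters that the user rarely knows. Fu [8] proposed to search for $T$ on $p$ identical processors. He proved that a geometric sequence of budgets, assigned in round robin, has approximation factor
$$\alpha_p=\left(1+\tfrac1p\right)(1+p)^{1/p}.$$
He also proved that, for fixed $d>1$ and large $p$, every schedule has factor at least $1+\frac{1+\ln(1+p)-d\ln\ln p}{p}$.

The same problem is known as *contract scheduling*, introduced by Russell and Zilberstein [17]. That literature already closes Fu's gap: $\alpha_p$ is optimal on identical processors, as shown by Bernstein, Perkins, Zilberstein and Finkelstein [5]. Later work treats several problem instances [4, 14], faults and randomization [2], and average-case measures [11]. In these works all processors have the same speed. We know of no earlier treatment of unequal speeds.

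Balanced words are known to solve other problems with two choices, in routing [1, 12], in products of matrices [6], and in observing time series [7]. In particular, Bousch and Mairesse [6] used them to exhibit optimization problems with no periodic optimum.

### 1.1 Our Contributions

We extend Fu's upper and lower bounds to every speed vector, with a smaller gap. Define
$$\Phi(q)=(1+q)(1+1/q)^q\quad(q>0),\qquad \Phi(0)=1.$$
Since $(\ln\Phi)'(q)=\ln(1+1/q)$, the function $\Phi$ increases from $1$ to $\infty$. Note that $\Phi(1/p)=\alpha_p$ and $\Phi(1)=4$. Let $\gamma(a)=\Phi^{-1}(a)$ for $a\ge1$, and $\gamma(a)=0$ for $a<1$. Let $\beta(s)\in(1,4]$ be the unique solution of
$$\sum_{j=1}^p\gamma(\beta s_j)=1 .$$

1. **Any number of processors.** With $\varepsilon=\beta(s)-1$, we prove $\beta(s)\le\alpha(s)\le\beta(s)+O(\varepsilon^{5/3})$, uniformly in $p$ and $s$ (Theorems 5 and 7). A schedule within any prescribed factor of the optimum can be computed with a number of operations independent of $p$ (Theorem 6).
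2. **Two processors.** The slower processor helps exactly when $s_2>1/4$. There is then a number $\theta$ such that it is optimal to give it run $k$ exactly when $\lfloor k\theta\rfloor>\lfloor(k-1)\theta\rfloor$. All optimal schedules have this frequency, and it is irrational for uncountably many $s_2$. We have $\alpha(s)=\sqrt{27/(4s_2)}$ exactly when $s_2\ge3/4$ (Theorem 15).
3. **Migration.** We find the exact optimal factor for every speed vector (Theorem 16).

The equal-speed case of Theorem 7 is the known result of [5], and we do not claim it as new.

### 1.2 Organization of This Paper

Section 2 outlines the method, and Section 3 defines the model. Sections 4 and 5 prove the general upper and lower bounds. Section 6 treats two processors, and Section 7 treats migration. Section 8 returns to gradient methods, and Section 9 lists open questions.

## 2. Overview of Our Method

Measure time on a logarithmic scale. A run that occupies processor $j$ for a period of length $\ell$ postpones the next deadline by $\ln(\alpha s_j(1-e^{-\ell}))$. This is at most $\gamma(\alpha s_j)\,\ell$. So processor $j$ can cover at most a fraction $\gamma(\alpha s_j)$ of the time axis, which gives the lower bound.

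Each processor reaches its fraction only at its own period, and these periods need not fit together. For the upper bound we round them into classes and interleave the classes.

For two processors we describe a schedule by a point in the plane. A time-reversal identity shows that the points from which one can continue forever form a union of half-planes. On the boundary of this set, the right choice of processor follows a threshold rule, and both choices preserve the order of the boundary. This forces the sequence of choices to be balanced.

## 3. A Parallel Framework with Unequal Speeds

### 3.1 Schedules

**Definition 1.** Let $s=(s_1,\dots,s_p)$ with $1=s_1\ge\dots\ge s_p>0$, and let $T_0>0$. A *schedule* gives each processor a sequence of stages, executed one at a time. A stage with real budget $b>0$ runs $\mathrm A(x_0,\lfloor b\rfloor)$ and occupies processor $j$ for time $b/s_j$. Idle time is allowed, and only finitely many stages end in any bounded interval.

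Let $C(T)$ be the first time at which a stage with budget at least $T$ ends. The schedule is an *$(s,\alpha)$-approximation* if $C(T)<\alpha T$ for all $T\ge T_0$. Its *ratio* is $\limsup_{T\to\infty}C(T)/T$. The infimum of all ratios is $\alpha(s)$, and a schedule with this ratio is *optimal*.

For equal speeds this is Fu's model. Since $C$ is nondecreasing, restricting $T$ to integers does not change the ratio.

List the stages by completion time, breaking ties arbitrarily. A *record* is a stage whose budget exceeds all earlier budgets. Let the $k$-th record have budget $b_k$, completion time $t_k$ and processor $\omega_k$. We call $\omega_1\omega_2\cdots$ the *word* of the schedule. Let $t_k^-$ be the completion time of the preceding record on the same processor, or $0$ if there is none.

If the ratio is finite, then $b_k,t_k\to\infty$, and $C(T)=t_{k+1}$ for $b_k<T\le b_{k+1}$. Hence, for every $\alpha$ larger than the ratio and all large $k$,
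$$t_{k+1}\le\alpha b_k\le\alpha s_{\omega_k}(t_k-t_k^-).\tag{1}$$
The following algorithm turns a word into a schedule by making (1) an equality.

**Algorithm** Word-Schedule$(\omega,\alpha)$

1. Let $t=\alpha T_0/2$ and $\tau_1=\dots=\tau_p=0$.
2. For $k=1,2,\dots$:
   - let $j=\omega_k$ and $b=s_j(t-\tau_j)$;
   - give processor $j$ a stage with budget $b$ during $[\tau_j,t]$;
   - let $\tau_j=t$, and then let $t=\alpha b$.

**End of Algorithm**

### 3.2 States and Words

Put $a_j=\alpha s_j$. The *state* of the algorithm is $y=(\tau_1/t,\dots,\tau_p/t)$. The letter $j$ can be applied when $y_j<1$, and it leads to
$$F_j(y)=\frac{(y_1,\dots,y_{j-1},1,y_{j+1},\dots,y_p)}{d_j(y)},\qquad d_j(y)=a_j(1-y_j).$$
We call $d_j(y)$ the *divisor* of the step. For a word $u=u_1\cdots u_n$, put $F_u=F_{u_n}\circ\dots\circ F_{u_1}$.

Inequalities between vectors, including strict ones, are meant in every coordinate. On its domain in $[0,\infty)^p$, each $F_j$ preserves both $\le$ and $<$, and it is nonincreasing in $a_j$. A *factor* of a word is a finite block of consecutive letters. A factor is *recurrent* if it occurs infinitely often.

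**Definition 2.** A finite word $u$ is *admissible from $y$* if $F_u(y)$ is defined, and *admissible* if it is admissible from $0$. It is *safe* if, in addition, the orbit of $0$ stays in $[0,1]^p$, that is, all its divisors are at least $1$. A one-sided infinite word has one of these properties if all its prefixes do. A two-sided word is admissible or safe if all its factors are.

By monotonicity, factors of admissible words are admissible, and factors of safe words are safe. Safety of a word is a closed condition on $a$, and it persists when $a$ increases.

**Lemma 3.** Let $a=\alpha s$.

(a) If the infinite word $\omega$ is admissible, then Word-Schedule$(\omega,\alpha)$ is an $(s,\alpha)$-approximation.

(b) If a schedule has ratio at most $\alpha$, then all recurrent factors of its word are safe.

(c) An infinite safe word exists if and only if $\alpha\ge\alpha(s)$.

(d) If $u$ is nonempty and $F_u(y)\le y$ for some $y\ge0$, then $uuu\cdots$ is admissible. If $F_u(y)<y$, then $\alpha>\alpha(s)$.

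*Proof.* (a) Let stage $k$ have budget $b_k>0$ and end at $t_k$. With $b_0=T_0/2$, we have $t_k=\alpha b_{k-1}$. The completion times on each processor increase, so $\inf_k t_k>0$, and therefore $\inf_k b_k>0$. It follows that $t_k\to\infty$ and $b_k\to\infty$. For $T\ge T_0$, the least $k$ with $b_k\ge T$ gives $C(T)\le\alpha b_{k-1}<\alpha T$.

(b) By closedness we may assume that $\alpha$ exceeds the ratio. Let $y_i^k t_k$ be the completion time of the last of the first $k-1$ records that ran on processor $i$, or $0$ if there is none. Then $y^k\in[0,1]^p$, and (1) gives $F_{\omega_k}(y^k)\le y^{k+1}$ for large $k$. Apply monotonicity to a late occurrence of the factor.

(c) For $\alpha>\alpha(s)$, part (b) gives safe words of every length. By closedness this also holds for $\alpha=\alpha(s)$. König's lemma then gives an infinite safe word. The converse follows from (a).

(d) The first claim follows from monotonicity. A strict inequality survives a small decrease of $\alpha$, so (a) gives the second. ∎

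In particular, an $(s,\alpha(s))$-approximation always exists. Taking $\alpha=4$, $u=1$ and $y=(\frac12,0,\dots,0)$ shows that $\alpha(s)\le4$.

## 4. Upper Bounds for $\alpha(s)$

### 4.1 An Explicit Schedule

**Lemma 4.** Let $q_j>0$ satisfy $\sum_jq_j=1$, and let $L_j>0$. Group the indices into classes with equal $L_j$, and let $\Delta$ be the sum over the classes of the largest $q_jL_j$ in the class. There is an infinite word $\omega$ such that the numbers $g_k=\sum_{i<k}q_{\omega_i}L_{\omega_i}$ satisfy
$$g_k-g_{k'}\ge L_j-\Delta\quad\text{whenever } k'<k\text{ and }\omega_{k'}=\omega_k=j .$$

*Proof.* Consider a class with period $L$, and let $Q$ be the sum of its $q_j$. Divide $[0,L)$ into slots of lengths $Lq_j/Q$, and repeat them periodically on $[0,\infty)$. At the left end of each slot of $j$, put a mass $q_jL$ labelled $j$. Each mass is $Q$ times the length of its slot. So the class has mass at least $Qv$ in $[0,v)$, and at most $Qv+\max_j q_jL$ in $[0,v]$.

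List the masses of all classes by position, and let $\omega$ be the sequence of labels. If the $k$-th mass lies at $v_k$, summing over the classes gives $v_k\le g_k\le v_k+\Delta$. Two masses labelled $j$ are at least $L_j$ apart. ∎

**Theorem 5.** Let $\varepsilon=\beta(s)-1$. If $\varepsilon\le1/216$, then $\alpha(s)\le\beta(s)+8\varepsilon^{5/3}$. Consequently $\alpha(s)\le\beta(s)+O(\varepsilon^{5/3})$ for all $p$ and $s$, with an absolute constant.

*Proof.* The second claim follows from the first and $\alpha(s)\le4$.

Write $\beta=\beta(s)$ and $q_j=\gamma(\beta s_j)$, and discard the processors with $q_j=0$. With $\ell_j=\ln(1+1/q_j)$,
$$\beta s_j=(1+q_j)e^{q_j\ell_j}.\tag{2}$$
For $j=1$ this gives $q_1(1+\ell_1)\le\varepsilon$.

Put $h=\varepsilon^{1/3}\le1/6$, so that $q_j\le h^3$. Round $\ell_j$ up to $L_j=\ell_1+c_jh$ with an integer $c_j\ge0$, and let $\delta_j=L_j-\ell_j\in[0,h)$. Since $q_j=1/(e^{\ell_j}-1)$, we have $q_j\le q_1e^{\ell_1-\ell_j}\le q_1e^{1-c_jh}$. Hence
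$$\Delta\le eq_1\sum_{c\ge0}(\ell_1+ch)e^{-ch}\le\frac{eq_1(2\ell_1+1)}h\le6h^2\le h .$$

Take the word of Lemma 4. Run stage $k$ on processor $j=\omega_k$, from that processor's previous completion (or time $0$) until $t_k=e^{g_k}$. Then $b_k\ge s_jt_k(1-e^{\Delta-L_j})$ and $t_{k+1}=t_ke^{q_jL_j}$. By (2),
$$\frac{t_{k+1}}{b_k}\le\beta\,\frac{e^{q_j\delta_j}}{1+q_j-q_je^{\Delta-\delta_j}} .$$
We use $e^x\le1+x+x^2$ for $|x|\le1$. The numerator is at most $1+q_j\delta_j+h^8$. Since $e^{\Delta-\delta_j}\le1-\delta_j+7h^2$, the denominator is at least $1+q_j\delta_j-7h^5$. Therefore
$$\frac{t_{k+1}}{b_k}\le\beta\left(1+\frac{7h^5+h^8}{1-7h^5}\right)\le\beta+8h^5 .$$
As in Lemma 3(a), this bounds the ratio of the schedule. ∎

### 4.2 An Approximation Scheme

The next theorem needs no assumption on $\varepsilon$.

**Theorem 6.** Given the sorted speeds and $\eta\in(0,\frac12)$, one can compute $\alpha\le(1+O(\eta))\alpha(s)$ and a word $u$ such that Word-Schedule$(uuu\cdots,\alpha)$ is an $(s,\alpha)$-approximation. The number of arithmetic operations is bounded by a function of $\eta$ alone.

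*Proof.* Choose an integer $K$ with $\alpha_K\le1+\eta$. If $p>K$, keeping only the $K$ fastest processors costs a factor of at most $1+\eta$. Indeed, if $\alpha(s)s_K<1$, then words that are safe for $\alpha(s)$ use no letter $j\ge K$. Otherwise the geometric schedule, run at speed $s_K$, has ratio at most $\alpha_K/s_K\le(1+\eta)\alpha(s)$. So assume $p\le K$.

Let $G=\{\eta(1+\eta)^i:i\ge0\}\cap[0,1]$. For a trial value $\alpha$, form a graph on $G^p$ with an edge labelled $j$ from $y$ to $y'$ whenever $F_j(y)\le y'$. By Lemma 3(a,d), any cycle yields a suitable $u$.

A cycle exists if $\alpha\ge\frac{1+\eta}{1-\eta}\alpha(s)$. To see this, let $(y^k)$ be the orbit of an infinite word that is safe for $\alpha(s)$. Round $\max(y^k_i,\eta)$ down to $\bar y_i^k\in G$. Then $1-\bar y^k_j\ge(1-\eta)(1-y_j^k)$. So the divisor at $\bar y^k$ for $\alpha$ is at least $1+\eta$ times the divisor at $y^k$ for $\alpha(s)$, and the latter is at least $1$. For the letter $j$ used at this step,
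$$F_j(\bar y^k)_i\le\frac{\max(y_i^{k+1},\eta)}{1+\eta}\le\bar y_i^{k+1}.$$
Thus the finite graph contains an infinite walk, and hence a cycle.

Try $\alpha=(1+\eta)^i$ for $i=0,1,\dots$ until a cycle appears. Since $1\le\alpha(s)\le4$, this takes $O(1/\eta)$ trials. ∎

## 5. Lower Bound for $\alpha(s)$ with Arbitrary Schedules

Related telescoping and logarithmic-scale arguments for equal speeds appear in [11, 13]. Here each processor gets its own exponent.

**Theorem 7.** For every speed vector, $\alpha(s)\ge\beta(s)$.

*Proof.* Let $\alpha$ exceed the ratio of some schedule, and put $q_j=\gamma(\alpha s_j)$. The maximum of $z^q(1-z)$ on $[0,1]$ is $1/\Phi(q)$. So $\alpha s_j(1-z)\le z^{-q_j}$ for $0<z\le1$.

Choose $k_0$ such that (1) holds and $t_k^->0$ for all $k\ge k_0$. For these $k$,
$$\frac{t_{k+1}}{t_k}\le\left(\frac{t_k}{t_k^-}\right)^{q_{\omega_k}} .$$
Multiply over $k_0\le k\le n$. The quotients $t_k/t_k^-$ of one processor telescope to at most $t_n/t_1$. Hence
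$$t_n\le t_{n+1}\le t_{k_0}(t_n/t_1)^{q_1+\dots+q_p}.$$
Since $t_n\to\infty$, we get $\sum_jq_j\ge1$, that is, $\alpha\ge\beta(s)$. ∎

For equal speeds $\beta(s)=\alpha_p$, which matches Fu's upper bound. Unequal speeds can change the order of the overhead.

**Corollary 8.** If $s_j=1-(j-1)/p$, then $\alpha(s)=1+(1+o(1))\sqrt{(\ln p)/p}$ as $p\to\infty$.

*Proof.* As $x\downarrow0$, we have $\gamma(1+x)\sim x/\ln(1/x)$. For $\varepsilon=c\sqrt{(\ln p)/p}$ with fixed $c>0$,
$$\sum_j\gamma((1+\varepsilon)s_j)\sim p\int_0^\varepsilon\frac{x\,dx}{\ln(1/x)}\longrightarrow c^2 .$$
So $\beta(s)-1\sim\sqrt{(\ln p)/p}$. Apply Theorems 5 and 7. ∎

## 6. Optimal Schedules for Two Processors

Let $s=(1,\rho)$, and write $\alpha(\rho)$ for $\alpha(s)$. By Lemma 3(c), $\alpha(\rho')\le\alpha(\rho)\le(\rho'/\rho)\alpha(\rho')$ for $\rho\le\rho'$. So $\alpha(\rho)$ is continuous.

**Lemma 9.** We have $\alpha(\rho)=4$ for $\rho\le1/4$, and $\alpha(\rho)<4$ for $\rho>1/4$.

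*Proof.* If $\rho\le1/4$, then $\beta(s)=4$. Otherwise take $\alpha=4$, $y=(\frac12,1)$ and $u=1^m2$. Then $F_u(y)=y/(4\rho(1-2^{-m}))<y$ for large $m$, and Lemma 3(d) applies. ∎

In Sections 6.1–6.3 we fix $\rho\in(\frac14,1]$ and $a=\alpha(\rho)\cdot(1,\rho)$. Thus $a_1,a_2<4$. Since $1/(a_j(1-z))\ge(4/a_j)z$ for $0\le z<1$, no letter can be repeated indefinitely. Fix $N$ such that every admissible word of length $N$ contains both letters.

### 6.1 Reversing Time

Let $\tilde u$ be the reversal of $u$, and put
$$\langle y,r\rangle=a_1y_1r_1+a_2y_2r_2 .$$
Let $D_u(y)$ be the product of the divisors met in computing $F_u(y)$. The algorithm updates $(\tau,t)$ linearly, so the map $y\mapsto D_u(y)\,(F_u(y),1)$ is affine on its domain.

**Lemma 10.** For $y,r\ge0$ and a finite word $u$, the following are equivalent:

- $u$ is admissible from $y$, and $\langle F_u(y),r\rangle<1$;
- $\tilde u$ is admissible from $r$, and $\langle y,F_{\tilde u}(r)\rangle<1$.

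When they hold, $D_u(y)\,(1-\langle F_u(y),r\rangle)=D_{\tilde u}(r)\,(1-\langle y,F_{\tilde u}(r)\rangle)$.

*Proof.* Let $u=j$ be one letter, let $i$ be the other letter, and put $H=a_j(1-y_j-r_j)-a_iy_ir_i$. If $y_j<1$, then $d_j(y)(1-\langle F_j(y),r\rangle)=H$. Also, $H>0$ implies $y_j<1$. So the first condition says that $H>0$, and $H$ is symmetric in $y$ and $r$. For a longer word, move one letter at a time from one side to the other. ∎

With $y=r=0$, we see that reversal preserves admissibility and that $D_u(0)=D_{\tilde u}(0)$. For admissible $u$, put $r(u)=F_{\tilde u}(0)$. With $r=0$, we see that $u$ is admissible from $y$ exactly when $\langle y,r(u)\rangle<1$. In that case
$$D_u(y)=D_u(0)\,(1-\langle y,r(u)\rangle).\tag{3}$$

Let $\Sigma$ be the set of admissible one-sided infinite words. It is nonempty, and it is compact in the product topology. Write $R_{[n]}$ for the prefix of $R\in\Sigma$ of length $n$.

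We have $r(uv)=F_{\tilde u}(r(v))$, and $r(v)>0$ when $|v|\ge N$. So $r(R_{[n]})$ is nondecreasing in $n$, and $r(R_{[n]})<r(R_{[n+N]})$. Let $r(R)\in(0,\infty]^2$ be its limit, which is lower semicontinuous in $R$. Passing to the limit gives, for $y>0$ and $P,R\in\Sigma$,
$$R\text{ is admissible from }y\iff\langle y,r(R)\rangle\le1,\tag{4}$$
$$\text{the two-sided word }\tilde PR\text{ is admissible}\implies\langle r(P),r(R)\rangle\le1,\tag{5}$$
$$r(uR)=F_{\tilde u}(r(R))\quad\text{whenever either side is defined and finite.}\tag{6}$$
For (6) it suffices to treat one letter $j$. If the right side is defined, use monotonicity and continuity. If the left side is finite, then the divisors $d_j(r(R_{[n]}))=1/r(jR_{[n]})_j$ are less than $4$ and bounded away from $0$, so we may again pass to the limit.

### 6.2 A Threshold Rule

For $y>0$ define
$$V(y)=\min_{R\in\Sigma}\langle y,r(R)\rangle .$$
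This function plays the role of Barabanov's extremal norm for matrix products [3]. The minimum is attained by lower semicontinuity. It is finite by (4), because a word of $\Sigma$ with its first $N$ letters removed is admissible from a positive state. Thus $V$ is positive, homogeneous, concave and hence continuous, and it is strictly increasing in each coordinate.

Call a pair $(y,R)$ *tight* if $V(y)=\langle y,r(R)\rangle=1$. For every $y>0$, the state $y/V(y)$ belongs to a tight pair. On the curve $V=1$, we have $y_1>y_1'$ exactly when $y_2<y_2'$.

**Lemma 11.** Let $\{i,j\}=\{1,2\}$.

(a) If $(y,jR)$ is tight, then $(F_j(y),R)$ is tight and $d_j(y)>1$.

(b) If $(y,jR)$ is tight, then $r(jR)_j>r(jR)_i$.

(c) If $(y,1R)$ and $(y',2R')$ are tight, then $y_1\le y_1'$.

*Proof.* (a) By (4), $\langle F_j(y),r(R)\rangle\le1$. Suppose $V(F_j(y))<1$. Then $V(F_j(cy))<1$ for some $c>1$. So some infinite word is admissible from $cy$, and $c=V(cy)\le1$, a contradiction. This proves tightness.

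If $d_j(y)\le1$, then $F_j(y)\ge y$ and $F_j(y)_j\ge1>y_j$. This contradicts $V(F_j(y))=V(y)$.

(b) By (6), $r(jR)=F_j(r(R))$. If the divisor of this step were at most $1$, the same comparison would give $\langle y,r(R)\rangle<\langle y,r(jR)\rangle=V(y)$, which is impossible. So the divisor exceeds $1$. By (a), the same holds for every suffix of $jR$.

The number $r(R)_i$ is the reciprocal of a product of such divisors, one for each letter of $R$ up to and including its first $i$. Hence $r(jR)_i/r(jR)_j=r(R)_i<1$.

(c) Suppose $y_1>y_1'$. Then $A=a_1(y_1-y_1')$ and $B=a_2(y_2'-y_2)$ are positive. From $\langle y'-y,r(1R)\rangle\ge0$ and (b) we get $B>A$. From $\langle y'-y,r(2R')\rangle\le0$ and (b) we get $B<A$, a contradiction. ∎

Along the orbit of a tight pair, all divisors lie in $(1,4)$. So after $N$ steps the state stays in $[4^{-N},1)^2$. Let $\mathcal L$ be the set of prefixes of the words $R$ in tight pairs $(y,R)$ with $y\in(0,1)^2$. By Lemma 11(a), the set $\mathcal L$ is infinite and closed under taking factors, and its words are safe.

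**Lemma 12.** There is no word $w$ such that both $1w1$ and $2w2$ lie in $\mathcal L$.

*Proof.* Suppose $(y,1w1\cdots)$ and $(y',2w2\cdots)$ are tight, with $y,y'\in(0,1)^2$. Put $z=F_1(y)$ and $z'=F_2(y')$. Then $z_1>z_2$ and $z_1'<z_2'$. Both points lie on $V=1$, so $z_1>z_1'$ and $z_2<z_2'$.

Applying $F_1$ to both points preserves the first of these two inequalities, and applying $F_2$ preserves the second. On $V=1$ each implies the other. So $F_w(z)_1>F_w(z')_1$, which contradicts Lemma 11(c). ∎

For $\theta\in[0,1]$, the *mechanical word* $m_\theta$ has $k$-th letter $1+\lfloor k\theta\rfloor-\lfloor(k-1)\theta\rfloor$. Let $X_\theta$ be the set of one-sided infinite words all of whose factors occur in $m_\theta$. Let $|u|_2$ be the number of letters $2$ in $u$. We use two classical facts ([16]; see [15, Section 2.1]).

- **(W1)** Let $\mathcal L$ be an infinite set of words over $\{1,2\}$ that is closed under taking factors and contains no pair $1w1$, $2w2$. Then there is a $\theta$ such that $\big||u|_2-\theta|u|\big|\le1$ for all $u\in\mathcal L$. Every one-sided infinite word with all its factors in $\mathcal L$ has a suffix in $X_\theta$.
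- **(W2)** The set of factors of $m_\theta$ is closed under reversal, and each of them occurs infinitely often in every word of $X_\theta$.

Let $\theta=\theta(\rho)$ be given by (W1). The word of every tight pair has a suffix in $X_\theta$. By (W2), all factors of $m_\theta$ lie in $\mathcal L$. Therefore **$m_\theta$ is safe**, $X_\theta\subseteq\Sigma$, and $0<\theta<1$.

### 6.3 Uniqueness of the Frequency

**Lemma 13.** For $P\in X_\theta$, the vector $r(P)$ is finite and $V(r(P))\ge1$.

*Proof.* We first show that $r$ is finite and continuous on $X_\theta$. Let $\mathcal T$ be the set of tight pairs with $y\in[4^{-N},1]^2$. Suppose $(y^n,R^n)\in\mathcal T$ converges to $(y,R)$. The vectors $r(R^n)$ are bounded, and every limit point $r^*$ satisfies $r^*\ge r(R)$. Thus
$$1=\langle y,r^*\rangle\ge\langle y,r(R)\rangle\ge V(y)=1 .$$
So $(y,R)$ is tight and $r^*=r(R)$.

Hence $\mathcal T$ is compact, and $r$ is finite and continuous on the compact set of words that occur in $\mathcal T$. This set contains all suffixes of some word of $X_\theta$. By (W2), it contains $X_\theta$.

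Now suppose $V(r(P))<1$. Choose a multiple $z>r(P)$ of $r(P)$ with $V(z)<1$. There is a tight pair $(z/V(z),vR)$ with $R\in X_\theta$ and $|v|\ge N$. Put $y=F_v(z/V(z))$. Then $(y,R)$ is tight and $F_v(z)<y$. So $F_v(z)\le cy$ for some $c\in(0,1)$.

For a prefix $u$ of $R$, the affine property and (3) give
$$F_u(cy)=(1-\mu)F_u(0)+\mu F_u(y),\qquad \mu=\frac{cD_u(y)}{D_u(cy)}=c\,\frac{1-\langle y,r(u)\rangle}{1-c\langle y,r(u)\rangle}.$$
Here $F_u(y)\in(0,1)^2$. Also $\mu\to0$ as $|u|\to\infty$, because $\langle y,r(R)\rangle=1$.

By (W2), there is a prefix $u_n$ of $R$ that ends with the reversal of $P_{[n]}$. Again by (W2), $\tilde u_n$ is a prefix of some $P^n\in X_\theta$. Then $P^n\to P$, so
$$F_{u_n}(0)=r(\tilde u_n)\le r(P^n)\longrightarrow r(P).$$
It follows that $F_{vu_n}(z)\le r(P)+o(1)<z$ for large $n$. By Lemma 3(d), this contradicts the choice $\alpha=\alpha(\rho)$. ∎

**Lemma 14.** Every factor of an admissible two-sided word lies in $\mathcal L$. If all recurrent factors of a one-sided infinite word are admissible, then the letter $2$ has frequency $\theta$ in that word.

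*Proof.* Cut the two-sided word anywhere, write it as $\tilde PR$, and put $y=r(P)$. By (5), $y$ is finite and $V(y)\le\langle y,r(R)\rangle\le1$.

Suppose $V(y)<1$. Take a tight pair $(y/V(y),vR')$ with $R'\in X_\theta$. By (6) and strict monotonicity,
$$\langle r(\tilde vP),r(R')\rangle=\langle F_v(y),r(R')\rangle<\langle F_v(y/V(y)),r(R')\rangle=1 .$$
So $V(r(R'))<1$, contrary to Lemma 13. Hence $(y,R)$ is tight, and the factors of $R$ beyond its first $N$ letters lie in $\mathcal L$. Since the cut was arbitrary, the first claim follows.

A recurrent factor can be extended on both sides to a longer recurrent factor. So, under the hypothesis of the second claim, it lies in an admissible two-sided word, and hence in $\mathcal L$. For each $n$, all sufficiently late factors of length $n$ are recurrent. By (W1), each contains between $\theta n-1$ and $\theta n+1$ letters $2$. Let $n\to\infty$. ∎

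### 6.4 The Structure of Optimal Schedules

**Theorem 15.** Let $s=(1,\rho)$ with $1/4<\rho\le1$.

1. Word-Schedule$(m_{\theta(\rho)},\alpha(\rho))$ is an $(s,\alpha(\rho))$-approximation. In the word of every optimal schedule, the letter $2$ has frequency $\theta(\rho)$.
2. The function $\theta$ is continuous and takes every value in $(0,\frac12]$. Hence, for uncountably many $\rho$, no optimal schedule has an eventually periodic word.
3. If $\rho\ge3/4$, then $\theta(\rho)=\frac12$ and $\alpha(\rho)=\sqrt{27/(4\rho)}$. If $\rho<3/4$, then $\theta(\rho)\ne\frac12$ and $\alpha(\rho)<\sqrt{27/(4\rho)}$.

*Proof.* **Part 1.** The word $m_{\theta(\rho)}$ is safe, so Lemma 3(a) gives the first claim. Lemmas 3(b) and 14 give the second.

**Part 2.** Let $\rho_n>1/4$ converge to $\rho\in[\frac14,1]$. Pass to any subsequence along which $\theta(\rho_n)\to\theta'$ and $m_{\theta(\rho_n)}\to R$. By continuity of $\alpha(\cdot)$ and closedness, $R$ is safe for $\rho$. Its prefixes satisfy $\big||u|_2-\theta'|u|\big|\le1$.

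If $\rho>1/4$, then Lemma 14 gives $\theta'=\theta(\rho)$. So $\theta$ is continuous. If $\rho=1/4$, then $a_2=1$, and a second use of the letter $2$ would have a divisor less than $1$. So $\theta'=0$.

Finally, $\theta(1)=1-\theta(1)$ by Part 1 and symmetry. The intermediate value theorem now gives every value in $(0,\frac12]$. An eventually periodic word has rational frequencies, so it cannot be optimal when $\theta(\rho)$ is irrational.

**Part 3.** If $a_1a_2=27/4$, then $F_{12}$ fixes $(\frac13,\frac3{2a_2})$. Thus $\alpha(\rho)\le\sqrt{27/(4\rho)}$. By Lemma 14, equality implies $\theta(\rho)=\frac12$.

Conversely, suppose $\theta(\rho)=\frac12$. Put $r'=r(1212\cdots)$ and $r''=r(2121\cdots)$. These are finite, and (6) gives $r'=F_1(r'')$ and $r''=F_2(r')$. So $r_2'$ and $r_1''$ both equal $z=1/(d_1(r'')d_2(r'))$, and
$$a_1a_2\,z(1-z)^2=1 .$$
On $[0,1]$ we have $z(1-z)^2\le4/27$, with equality only at $z=\frac13$. Since $a_1a_2\le27/4$, we conclude that $a_1a_2=27/4$, $r'=(\frac3{2a_1},\frac13)$ and $r''=(\frac13,\frac3{2a_2})$. Therefore $\alpha(\rho)=\sqrt{27/(4\rho)}$, and
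$$\langle r',r'\rangle=\frac{4a_2}9=\sqrt{\frac{4\rho}3},\qquad \langle r'',r''\rangle=\frac{4a_1}9=\sqrt{\frac4{3\rho}}.\tag{7}$$
Lemma 13 gives $\langle r',r'\rangle\ge1$, so $\rho\ge3/4$.

It remains to prove that $\theta=\frac12$ on $[\frac34,1]$. The set $E=\{\rho\in(\frac34,1]:\theta(\rho)=\frac12\}$ contains $1$ and is closed in $(\frac34,1]$. We show that it is also open there.

Suppose $\rho_n\to\rho\in E$ with $\theta(\rho_n)\ne\frac12$. Each $m_{\theta(\rho_n)}$ contains $11$ or $22$ infinitely often. Centering at late occurrences and passing to a limit gives a two-sided word that is safe for $\rho$ and contains a factor $jj$. By Lemma 14, all its factors lie in $\mathcal L$.

Let $i$ be the other letter. By Lemma 12, the word does not contain $ii$. A second occurrence of $jj$ would therefore give a factor $j(ji)^kjj$ with $k\ge0$. This factor has $k+3$ letters $j$ and length $2k+3$, contrary to (W1).

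So the word is $\tilde RR$ with $R=jiji\cdots$. Now (5) contradicts (7), since both quantities in (7) exceed $1$. Hence $E=(\frac34,1]$, and continuity gives $\theta(\frac34)=\frac12$. ∎

The bound of Theorem 7 is not always attained. Indeed, $\ln\Phi$ is strictly concave, so $x\mapsto\gamma(e^x)$ is strictly convex for $x\ge0$. For $\frac34\le\rho<1$, Part 3 gives $\gamma(a_1)+\gamma(a_2)>2\gamma(\sqrt{27/4})=1$. Thus $\alpha(s)>\beta(s)$ for these speeds.

## 7. Tight Bounds with Migration

We now allow a stage to be suspended and resumed on any processor at no cost. At each moment, a stage uses at most one processor and a processor serves at most one stage. Let $\alpha^{\rm mig}(s)$ be the infimum of the ratios in this model. The schedule below puts the shortest remaining job on the fastest machine, a rule due to Gonzalez [10] for minimizing mean completion time.

**Theorem 16.** Let $S(z)=\sum_{j=1}^ps_jz^j$ and $M=\max_{0\le z\le1}(1-z)S(z)$. Then $\alpha^{\rm mig}(s)=1/M$, and an $(s,1/M)$-approximation with migration exists.

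*Proof.* **Upper bound.** Let $z\in(0,1)$ attain $M$. Put $t_k=z^{1-k}T_0/(2M)$ for $k\ge1$, and $t_k=0$ for $k\le0$. During $(t_{m-1},t_m]$, let processor $j$ work on stage $m+j-1$. With $s_{p+1}=0$, stage $k$ ends at $t_k$ and has budget
$$b_k=\sum_j(s_j-s_{j+1})(t_k-t_{k-j})\ge t_k\sum_j(s_j-s_{j+1})(1-z^j)=Mt_{k+1}.$$
As in Lemma 3(a), $C(T)<T/M$ for all $T\ge T_0$.

**Lower bound.** Suppose a schedule has ratio less than $\alpha$, where $\kappa=\alpha M<1$. Its records satisfy $t_{k+1}\le\alpha b_k\le\alpha t_k$ for all $k\ge k_0$, and $t_k\to\infty$. So $\sum_kt_kz^k$ has a radius of convergence $z_0\in(0,1]$. Fix $0<z<z_0$ and $n\ge k_0$, and put $G_n=\sum_{k\ge n}t_kz^k$.

Give weight $z^k$ to each unit of work on record $k\ge n$. The processors serve distinct stages, and both weights and speeds are nonincreasing. So, when only records $k\ge m$ remain among these, weighted work is done at rate at most $z^{m-1}S(z)$. Therefore
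$$\frac{G_{n+1}}{\alpha z}\le\sum_{k\ge n}b_kz^k\le S(z)\Big(t_nz^{n-1}+\sum_{m>n}(t_m-t_{m-1})z^{m-1}\Big)=\frac{(1-z)S(z)}z\,G_n .$$
Thus $G_{n+1}\le\kappa G_n$, and so $t_nz^n=O(\kappa^n)$. This gives $z_0\ge z/\kappa$ for every $z<z_0$, a contradiction. ∎

For equal speeds, $M=\max_z z(1-z^p)=1/\alpha_p$, so migration gains nothing. For $s=(1,\frac14)$, taking $z=\frac12$ gives $\alpha^{\rm mig}(s)\le32/9$, whereas $\alpha(s)=4$.

## 8. Adaptivity for Stochastic Gradient Methods

Let $f$ be bounded below and have an $L$-Lipschitz gradient. For some $\lambda>0$, let the stochastic gradient $G$ satisfy
$$\mathbb E[G(\xi,x)]\cdot\nabla f(x)\ge\lambda\|\nabla f(x)\|^2,\qquad \mathbb E\|G(\xi,x)-\nabla f(x)\|^2\le\sigma_0^2+\sigma_1^2\|\nabla f(x)\|^2 .$$
Fix $\eta_0>0$, and let $\mathrm A(x_0,T)$ make $T$ gradient steps of size $\eta_0/2^{\lceil\lceil\log_2T\rceil/2\rceil}$. Fu [8] shows that, for a constant $U$ independent of $T$,
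$$\min_i\mathbb E\|\nabla f(x_i)\|^2\le U/\sqrt T\tag{8}$$
for every integer $T\ge T_1=(2\eta_0L(1+\sigma_1^2)/\lambda)^2$.

**Corollary 17.** There is a schedule, depending only on $s$ and $T_0$, that for every integer $T\ge\max(T_0,T_1)$ completes a run satisfying (8) before time $\alpha(s)T$. With migration, time $T/M$ suffices.

*Proof.* Apply Lemma 3(a,c) or Theorem 16. A stage with budget $b\ge T$ makes $\lfloor b\rfloor\ge T$ steps. ∎

## 9. Conclusions and Future Developments

For arbitrary speeds, we determined the overhead $\alpha(s)-1$ up to a factor $1+O(\varepsilon^{2/3})$, and we determined it exactly when stages may migrate. Already for two processors, the periodic assignments that are optimal for equal speeds can all fail to be optimal.

We have no closed form for $\alpha(\rho)$ or $\theta(\rho)$ when $\frac14<\rho<\frac34$, and we have not proved that $\theta$ is monotone. For three or more unequal processors without migration, the structure of exactly optimal schedules remains open. So does the best exponent in Theorem 5.

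## References

1. E. Altman, B. Gaujal, A. Hordijk. Balanced sequences and optimal routing. *J. ACM* 47, 2000.
2. S. Angelopoulos. Further connections between contract-scheduling and ray-searching problems. *IJCAI*, 2015.
3. N. E. Barabanov. Lyapunov indicator of discrete inclusions I. *Autom. Remote Control* 49, 1988.
4. D. S. Bernstein, L. Finkelstein, S. Zilberstein. Contract algorithms and robots on rays: unifying two scheduling problems. *IJCAI*, 2003.
5. D. S. Bernstein, T. J. Perkins, S. Zilberstein, L. Finkelstein. Scheduling contract algorithms on multiple processors. *AAAI*, 2002.
6. T. Bousch, J. Mairesse. Asymptotic height optimization for topical IFS, Tetris heaps, and the finiteness conjecture. *J. Amer. Math. Soc.* 15, 2002.
7. C. R. Dance, T. Silander. Optimal policies for observing time series and related restless bandit problems. arXiv:1703.10010.
8. B. Fu. Adaptivity via a parallel architecture for stochastic gradient methods. arXiv:2607.28902, 2026.
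9. S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.* 23, 2013.
10. T. Gonzalez. Optimal mean finish time preemptive schedules. Technical report, Pennsylvania State University, 1977.
11. Guo et al. Are exponential schedules best on average? arXiv:2605.09781, 2026.
12. B. Hajek. Extremal splittings of point processes. *Math. Oper. Res.* 10, 1985.
13. A. Kupavskii, E. Welzl. Lower bounds for searching robots, some faulty. arXiv:1707.05077.
14. A. López-Ortiz, S. Angelopoulos, A. M. Hamel. Optimal scheduling of contract algorithms for anytime problem-solving. *J. Artif. Intell. Res.* 51, 2014.
15. M. Lothaire. *Algebraic Combinatorics on Words*. Cambridge University Press, 2002.
16. M. Morse, G. A. Hedlund. Symbolic dynamics II: Sturmian trajectories. *Amer. J. Math.* 62, 1940.
17. S. J. Russell, S. Zilberstein. Composing real-time systems. *IJCAI*, 1991.
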